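# Interval Subset Sum with a Slack Interval: A Short Proof of the Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *interval subset sum problem* (ISSP) asks for at most one integer from each of $n$ intervals, with a total as large as possible but at most $T$. Kothari, Suri and Zhou gave a fully polynomial time approximation scheme (FPTAS) for it with time and space $O(n/\varepsilon)$. They also obtained $O(nk_{\max}/\varepsilon)$ when between $k_{\min}$ and $k_{\max}$ integers must be chosen (kISSP). We give a short, self-contained proof of both theorems. After one extra interval $[0,\lfloor\varepsilon T\rfloor]$ is added to the input, the attainable totals up to $T$ form at most $1+1/\varepsilon$ intervals, so the textbook dynamic program can be run *exactly*. Deleting the extra interval from the answer is the only source of error.

The same argument handles the minimization versions. With a separate divide-and-conquer step, it reduces the space for maximization ISSP to $O(n+1/\varepsilon)$. It also approximately clears a forward uniform-price auction with $n$ interval bids in time $O(n\log n+n/\varepsilon)$. All bounds assume unit-cost arithmetic.

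## 1 Introduction

In the *interval subset sum problem*, each item is a range $[a_i,b_i]$ of positive integers. We either skip the item or pick one number from its range, and the picked numbers should come as close as possible to a target $T$ without passing it. Ranges of one point give the ordinary subset sum problem, so ISSP is NP-hard. The *cardinality constrained* variant, kISSP, also bounds the number of picked items from below and from above.

Kothari, Suri and Zhou [9] introduced both problems. Their main theorem is an FPTAS for ISSP with time and space $O(n/\varepsilon)$. We reprove it in Sections 2.1 and 3.1, using two elementary lemmas and no outside result.

### 1.1 Motivations

ISSP arises in multi-unit auctions where each bidder accepts a range of quantities and all winners pay the same unit price. At a fixed price, selling as many units as possible is an instance of ISSP.

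The proof in [9] has four parts:

1. A structural lemma arranges an optimal solution as left endpoints, then one interior value, then right endpoints.
2. Two thinned tables of subset sums are built, one for prefixes and one for suffixes.
3. A lemma of Kellerer et al. [8] shows that the thinning errors do not accumulate.
4. The tables are joined by a search at every possible position of the interior value.

For kISSP, a further argument is needed to keep the join from costing a factor $k_{\max}^2$.

We replace all of this with one observation. Imagine an extra bidder who accepts any quantity from $0$ to $\lfloor\varepsilon T\rfloor$. Every attainable total then lies in a long interval of attainable totals, and few long intervals fit below $T$. So the enlarged instance can be solved exactly. Nothing is rounded or thinned, and we need no information about the shape of an optimal solution.

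### 1.2 Related Work

The recurrence we use is Bellman's [1]. For ordinary subset sum, Ibarra and Kim [7] gave the first FPTAS, and Gens and Levner [5] reached time $O(n/\varepsilon)$. Kellerer et al. [8] achieved this time with space $O(n+1/\varepsilon)$. Their analysis keeps each discarded sum bracketed between two nearby stored sums, with an exception near $T$. Bringmann and Nakos [2] developed this invariant into a general notion of sparse approximation. A bracketed sum contributes nothing new once every sum is widened to an interval of length $\varepsilon T$. We store the widened set itself, which removes the need for the invariant.

Widened sets of subset sums have been used before. The closest work is that of Gál et al. [4]. They decide in one pass, with $O(\varepsilon^{-1}\log T)$ bits, whether some subset sum lies in the range $(1\pm\varepsilon)T$, and they derive a low-space FPTAS with time $O(n^2/\varepsilon)$. As we recall their method, it already maintains a short list of long intervals grown from the tolerance window, so we claim no novelty for this device in ordinary subset sum. The recurrence for the widened set also appears in the analysis of random subset sum [10]. Our contribution is to show that this device alone proves the ISSP and kISSP theorems, because an interval item is as easy to add to such a list as a single number.

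For ISSP itself, Diao, Liu and Dai [3] obtained time $O(n\max\{1/\varepsilon,\log n\})$ and space $O(n+1/\varepsilon)$. They sort the intervals by length, prove another structural lemma, and again use thinned tables with the bracketing invariant. Section 3.2 attains their space bound without the $\log n$ term in the time.

Section 2 fixes notation and proves the two lemmas. Sections 3 and 4 treat ISSP and kISSP, Section 5 turns to auctions, and Section 6 concludes.

## 2 Definitions and Preliminaries

We write $[p,q]$ for the set of integers from $p$ to $q$, and $A+B=\{a+b : a\in A,\ b\in B\}$.

**Instance:** Integers $0<a_i\le b_i$ for $i=1,\dots,n$, and an integer $T>0$. Put $X_i=\{0\}\cup[a_i,b_i]$.

**ISSP (max):** Choose $x_i\in X_i$ to maximize $\sum_{i=1}^n x_i$ subject to $\sum_{i=1}^n x_i\le T$.

**ISSP (min):** Choose $x_i\in X_i$ to minimize $\sum_{i=1}^n x_i$ subject to $\sum_{i=1}^n x_i\ge T$.

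In kISSP, the number of non-zero $x_i$ must also lie in $[k_{\min},k_{\max}]$, where $0\le k_{\min}\le k_{\max}$ and $k_{\max}\ge1$. As in [9], we mean maximization unless we say otherwise, and OPT denotes the optimal value.

Fix $0<\varepsilon<1$. Also as in [9], a feasible solution of value at least $(1-\varepsilon)\mathrm{OPT}$ counts as a $(1+\varepsilon)$-approximation. To get $\mathrm{OPT}/(1+\varepsilon)$ instead, use $\varepsilon/(1+\varepsilon)$ in place of $\varepsilon$. Arithmetic operations take unit time, and space is counted in words.

### 2.1 The Slack Interval

Define
$$\delta=\lfloor\varepsilon T\rfloor,\qquad X_0=[0,\delta].$$
We call $X_0$ the *slack interval*. A *run* of a set of integers is a maximal interval contained in it. We store a finite set as the sorted list of its runs, with two endpoints per run.

**Lemma 1 (Few Runs).** *For any set $A$ of nonnegative integers, $(A+X_0)\cap[0,T]$ has at most $1+1/\varepsilon$ runs.*

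*Proof.* The set $A+X_0$ is a union of intervals of $\delta+1$ integers each. Hence the left endpoints of its runs are at least $\delta+1>\varepsilon T$ apart, and at most $1+1/\varepsilon$ of them lie in $[0,T]$. ∎

**Lemma 2 (Cost of the Slack).** *Let $A$ be a set of nonnegative integers that meets $[0,T]$. Let $z=\max(A\cap[0,T])$ and $t=\max\big((A+X_0)\cap[0,T]\big)$. Then*
$$t-\delta\ \ge\ \min\{z,(1-\varepsilon)T\}\ \ge\ (1-\varepsilon)z .$$

*Proof.* The number $\min\{z+\delta,T\}$ lies in $z+X_0$ and is at most $T$, so $t\ge\min\{z+\delta,T\}$. Subtract $\delta$, and use $\delta\le\varepsilon T$ and $z\le T$. ∎

## 3 Approximation Schemes for ISSP

### 3.1 The FPTAS

For $i=0,\dots,n$, let
$$L_i=(X_0+X_1+\dots+X_i)\cap[0,T].$$
By Lemma 1, each $L_i$ has $O(1/\varepsilon)$ runs.

**Forward pass.** We have $L_0=[0,\delta]$. Since all numbers are nonnegative,
$$L_i=\Big(L_{i-1}\ \cup\ \big(L_{i-1}+[a_i,b_i]\big)\Big)\cap[0,T]. \tag{1}$$
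To evaluate (1), map each run $[p,q]$ of $L_{i-1}$ to $[p+a_i,\,q+b_i]$. The new intervals are still sorted by left endpoint. Merge them with the runs of $L_{i-1}$, fuse intervals that overlap or are adjacent, and cut the result at $T$. This is a linear scan, so it takes $O(1/\varepsilon)$ time. We keep all the lists.

**Backward pass.** Start from $t_n=\max L_n$. For $i=n,\dots,1$, given $t_i\in L_i$, equation (1) says that $L_{i-1}$ contains either $t_i$ or a point of $[t_i-b_i,\,t_i-a_i]$. Find such a point $t_{i-1}$ by one scan of the runs of $L_{i-1}$, and set $x_i=t_i-t_{i-1}\in X_i$. Output $x_1,\dots,x_n$.

The output has sum $t_n-t_0$, and $t_0\in[0,\delta]$. So the sum lies between $t_n-\delta$ and $T$. Lemma 2 with $A=X_1+\dots+X_n$ has $z=\mathrm{OPT}$ and $t=t_n$, so the sum is at least $\min\{\mathrm{OPT},(1-\varepsilon)T\}$. Each pass has $n$ steps of cost $O(1/\varepsilon)$. This proves the main theorem of [9].

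**Theorem 1.** *For ISSP, a feasible solution of value at least $\min\{\mathrm{OPT},(1-\varepsilon)T\}\ge(1-\varepsilon)\mathrm{OPT}$ can be computed in time and space $O(n/\varepsilon)$.*

### 3.2 Reducing the Space

This subsection is an addition, and no other result depends on it. We replace the backward pass by divide and conquer in the style of Hirschberg [6], as is also done in [8, 3].

For a range $I$ of indices, put $S_I=X_0+\sum_{i\in I}X_i$. By the spacing in Lemma 1, a forward pass computes $S_I\cap[0,B]$ in time $O\big(|I|\,(1+B/(\delta+1))\big)$, and it only needs its current list. The following procedure takes $I$ and $t\in S_I\cap[0,T]$, and selects $x_i\in X_i$ for $i\in I$ with sum in $[t-\delta,t]$.

1. Split $I$ into halves $J$ and $K$, and compute $S_J$ and $S_K$ up to $t+\delta$.
2. Find $v\in[0,t]$ with $[v,v+\delta]\subseteq S_J$ and $t-v\in S_K$. Then discard the lists.
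3. Recurse on $(K,t-v)$, and let $s$ be the sum selected.
4. Recurse on $(J,t-s)$.

In step 2, $v$ exists: take the contribution of $J$ to any representation of $t\in S_I$. A run $[p,q]$ of $S_J$ permits $v\in[p,q-\delta]$, and a run $[p,q]$ of $S_K$ permits $v\in[t-q,t-p]$, so one merge finds $v$. Step 3 gives $t-s\in[v,v+\delta]\subseteq S_J$. Hence step 4 is a valid call, and the combined sum lies in $[t-\delta,t]$. The two new targets are each at most $t$, and together at most $t+\delta$.

Start with $I=[1,n]$ and $t=\max L_n$. At depth $d=\lfloor\log_2\min\{n,1/\varepsilon\}\rfloor$, stop splitting and use the passes of Section 3.1, starting the backward pass from the given target. These last calls take $O(n/\varepsilon)$ time in total. Each has $O(1+\varepsilon n)$ indices, and so uses $O(n+1/\varepsilon)$ space.

At depth $j<d$ there are $2^j\le1/\varepsilon$ calls with $O(n/2^j)$ indices each, and their targets add up to at most $T+2^j\delta$. Together they cost
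$$O\big((n/2^j)(2^j+1/\varepsilon)\big)=O\big(n/(2^j\varepsilon)\big),$$
which sums over $j$ to $O(n/\varepsilon)$. The active call needs $O(1/\varepsilon)$ words for its lists, and each suspended call needs $O(1)$ words. Lemma 2 applies as before.

**Theorem 2.** *The guarantee of Theorem 1 can be achieved in time $O(n/\varepsilon)$ and space $O(n+1/\varepsilon)$.*

## 4 Approximation Schemes for kISSP

We keep one list for each cardinality. Let $A_{i,k}$ be the set of sums $x_1+\dots+x_i$, with $x_j\in X_j$, that have exactly $k$ non-zero terms. For $0\le k\le k_{\max}$, let
$$L_{i,k}=(A_{i,k}+X_0)\cap[0,T].$$
Then $L_{0,0}=[0,\delta]$ and $L_{0,k}=\emptyset$ for $k>0$. With $L_{i,-1}=\emptyset$, we have
$$L_{i,k}=\Big(L_{i-1,k}\ \cup\ \big(L_{i-1,k-1}+[a_i,b_i]\big)\Big)\cap[0,T]. \tag{2}$$
By Lemma 1 and the merge of Section 3.1, each list costs $O(1/\varepsilon)$ time and space.

The instance is infeasible exactly when $L_{n,k}$ is empty for all $k\in[k_{\min},k_{\max}]$. Otherwise, let $t$ be the largest element of these lists, and choose such a $k$ with $t\in L_{n,k}$. Trace $t$ back through (2) as before, decreasing $k$ whenever a non-zero $x_i$ is chosen. The trace ends in $L_{0,0}$, so it yields exactly $k$ non-zero numbers with sum in $[t-\delta,t]$. Lemma 2, applied to $A=\bigcup_{k=k_{\min}}^{k_{\max}}A_{n,k}$, gives the second theorem of [9].

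**Theorem 3.** *For kISSP, in time and space $O(nk_{\max}/\varepsilon)$ we can either report infeasibility correctly or compute a feasible solution of value at least $\min\{\mathrm{OPT},(1-\varepsilon)T\}\ge(1-\varepsilon)\mathrm{OPT}$.*

**Minimization.** Only the cutoff and the starting point change. In (1) and (2), instead of cutting at $T$, delete everything after the least element that is at least $T+\delta$, if there is one. By the spacing in Lemma 1, at most $2+2/\varepsilon$ runs remain.

Cutting at every step gives the same lists as cutting the full sets. Indeed, suppose $y$ was deleted in favor of $m$, where $T+\delta\le m<y$. Any successor $y+x$ exceeds the corresponding successor $m+x\ge T+\delta$, so it would be deleted anyway.

Let $t$ be the least element that is at least $T+\delta$ in the final list, or in the final lists of admissible cardinality. Tracing $t$ back gives a sum in $[t-\delta,t]$, which is at least $T$. Conversely, if the instance is feasible, then $\max\{\mathrm{OPT},T+\delta\}$ lies in $\mathrm{OPT}+X_0$. So $t$ exists, and $t\le\max\{\mathrm{OPT},T+\delta\}\le(1+\varepsilon)\mathrm{OPT}$.

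**Theorem 4.** *For the minimization versions of ISSP and kISSP, we can either report infeasibility correctly or compute a feasible solution of value at most $(1+\varepsilon)\mathrm{OPT}$. The time and space are $O(n/\varepsilon)$ and $O(nk_{\max}/\varepsilon)$, respectively.*

## 5 Application to Uniform-Price Auction Clearing

In a forward auction, a seller has $T$ units, and bidder $i$ will buy any quantity in $[a_i,b_i]$ at a unit price of at most $p_i\ge0$. The seller chooses one price and an allocation to maximize revenue. The algorithm of [9] solves a separate ISSP instance for each price, in total time $O(n^2/\varepsilon)$. That paper asks whether the dependence on $n$ can be made subquadratic.

Sort the bids so that $p_1\ge\dots\ge p_n$, and let $\mathrm{OPT}_i$ be the ISSP optimum for the first $i$ bids. Any allocation among these bids can be sold at price $p_i$, and an allocation whose last winner is $i$ cannot be sold at a higher price. So the best revenue is $\max_i p_i\,\mathrm{OPT}_i$.

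A single forward pass gives $v_i=\max L_i-\delta$ for every $i$, and $v_i\ge(1-\varepsilon)\mathrm{OPT}_i$ by Lemma 2. Choose $i$ to maximize $p_iv_i$, and run one backward pass from $\max L_i$. This sells at least $v_i$ units at price $p_i$. With cardinality constraints, use the lists of Section 4 and skip the infeasible prefixes.

**Corollary 1.** *For a forward uniform-price auction with $n$ interval bids, a clearing with at least $1-\varepsilon$ times the optimal revenue can be computed in time $O(n\log n+n/\varepsilon)$. If the number of winners must lie in $[k_{\min},k_{\max}]$ and a feasible clearing exists, the time is $O(n\log n+nk_{\max}/\varepsilon)$.*

## 6 Concluding Remarks

The approximation schemes for ISSP and kISSP both come from running the exact dynamic program with one slack interval. The slack keeps every list short, and its cost is paid once, at the end.

Corollary 1 answers the question of [9] for forward auctions, where lowering the price only adds bidders. In procurement auctions with piecewise constant supply curves, a supplier's interval changes with the price. Theorem 4 can be applied at each price, but the one-pass argument of Section 5 does not cover that setting.
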